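\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Delayed Feedback as a Small Bias:\\ Short Proofs of Delay Adaptive Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit constrained stochastic convex optimization with arbitrarily delayed
gradients. Aviv, Hakimi, Schuster and Levy showed that a rate governed by the
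average delay can be reached without knowing the delays, the smoothness or the
noise level. We give a shorter proof, for the same algorithm and under the same
assumptions. It rests on the fact that the optimistic regret bound is a norm of
the gradient sequence, so the triangle inequality separates the delays from the
rest of the analysis. The variance of the delays drops out of both the proof and
the bound. We also give a short proof of their strongly convex theorem, and
reduce its delay term by a factor of the condition number.
\end{abstract}

\section{Introduction}

Large learning problems are often trained by many workers that report gradients
to one server. If the server applies each gradient on arrival, no worker waits
for another. The price is \emph{staleness}: the gradient applied in round $t$ was
computed at the model of round $t-\tau_t$. On shared hardware the delays $\tau_t$
are irregular and hard to predict, so a method should work without being tuned to
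them.

For smooth objectives, \citet{arjevani} and \citet{stich} showed that suitably
tuned SGD pays for the maximal delay only in a lower order term.
\citet{aviv} replaced the maximal delay by the average one, allowed constraints,
and removed the tuning. Their main result (Theorem~6 there) concerns a convex
$L$-smooth objective, a domain of diameter $D$, and noise of variance $\sigma^2$.
It bounds the expected excess loss after $T$ rounds by
\begin{equation}\label{eq:original}
O\left(\frac{LD^2\big(1+\sqrt{\sigma_\tau^2+\mu_\tau^2}\big)}{T^{3/2}}
+\frac{LD^2\mu_\tau}{T}+\frac{\sigma D}{\sqrt T}\right),
\end{equation}
where $\mu_\tau$ and $\sigma_\tau^2$ are the mean and variance of the delays. The
algorithm knows neither $L$ nor $\sigma$, and it never observes a delay.

Their algorithm uses the previous gradient as a hint for the next one. The error
of the hint is therefore a difference of two noisy gradients with unrelated
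delays. The original proof bounds the movement of the query points in two
regimes, splits each hint error into five terms, squares them, and sums the
second moments of the delays.

We show that \emph{two stale gradients never have to be compared}. Write each
received gradient as the current gradient, plus a bias $b_t$, plus noise. The
regret is linear in the gradient sequence, and its upper bound is a norm of that
sequence. Deleting the bias changes each of them by at most a constant times
$D\sum_t t\|b_t\|$. This sum is the only quantity through which the delays enter,
and one identity for weighted averages bounds it.

\medskip\noindent\textbf{Contributions:}
\begin{itemize}
\item For convex objectives we prove \eqref{eq:original} with explicit constants,
for every learner admitted by \citet{aviv}. The proof has no case analysis and no
second moments of delays, and it shows that the term
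$\sqrt{\sigma_\tau^2+\mu_\tau^2}$ can be deleted. We also record an unavoidable
$O(1/T^2)$ cost of the first round, which \eqref{eq:original} leaves out.
\item For $H$-strongly convex objectives we prove their Theorems~8 and~9 together,
with a delay term smaller by the factor $L/H$. The proof needs neither
co-coercivity nor almost surely bounded noise.
\end{itemize}
All three theorems below are proved from first principles.

\subsection{Related Work}

The closest work is \citet{aviv}. The algorithms we analyze are theirs, as is the
insight that averaged query points move slowly enough to tolerate delays.
Querying at the average is the anytime online to batch conversion of
\citet{cutkosky} and \citet{kavis}. Without delays, the rate
\eqref{eq:original} and our treatment of the current gradients are due to
\citet{cutkosky}. Remark~\ref{rem:acc} uses the sharpening of \citet{joulani}.
Lemma~\ref{lem:step}, and the use of its negative terms to cancel gradient
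differences, come from optimistic online learning \citep{chiang,rakhlin}.

Viewing a stale gradient as an inexact one is an old idea. \citet{agarwal} showed
that smoothness makes the resulting error second order, and \citet{devolder} treat
a gradient at a shifted point as an inexact oracle. Our
inequality~\eqref{eq:stale} is of this kind. \citet{zhuo} take a similar view of
asynchronous Frank--Wolfe, and \citet{busa} study online learning with biased
gradients. Our step is to split off the bias inside the optimistic regret bound,
for the whole sequence at once.

Later papers avoid the maximal delay by discarding or reweighting stale gradients
\citep{cohen,koloskova,mishchenko,feyz,dahan}. In particular, \citet{attia} give a
short reduction with accelerated rates that depend on quantiles of the delays.
These methods use the age or the query point of each gradient, and their
guarantees for smooth objectives require tuning with $L$. They therefore do not
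imply the theorem of \citet{aviv}, for which we know of no proof other than the
original.

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:convex} contains the
complete proof of the main theorem. Section~\ref{sec:sc} treats strongly convex
objectives, with the details in the appendices.

\section{Problem Formulation}\label{sec:setting}

Let $\K\subset\R^d$ be compact and convex, and let $w^*$ minimize a convex
differentiable function $f$ over $\K$. In round $t$ the algorithm picks
$x_t\in\K$ and receives
\[
g_t=\nabla f(x_{t-\tau_t})+\xi_t .
\]
We index gradients by their arrival time, so our $g_t$ is the $\mathbf g_{t-\tau_t}$
of \citet{aviv}. The assumptions are those of their Section~2 and Appendix~A.
\begin{enumerate}
\item Domain. The diameter of $\K$ is at most $D$, where $D>0$.
\item Objective. For $x,y\in\K$ we have
$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ and $\|\nabla f(x)\|\le G$.
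\item Noise. We have $\E\|\xi_t\|^2\le\sigma^2$ and $\E[\xi_t\mid x_t]=0$. When the
algorithm runs an online learner with decisions $w_t$, also $\E[\xi_t\mid w_t]=0$.
\item Delays. The integers $\tau_t\in[0,t-1]$ are arbitrary and independent of the
data, so we regard them as fixed.
\end{enumerate}

\noindent\textbf{Online learning.}
A learner $\A$ picks $w_t\in\K$ and then observes a linear loss. We use the losses
$t\ip{g_t}{\cdot}$, for which the regret is
\[
\Reg_T=\sum_{t=1}^T t\ip{g_t}{w_t-w^*}.
\]

\noindent\textbf{Notations.}
The norm $\|\cdot\|$ is Euclidean, and sums over $t$ run from $1$ to $T$ unless
marked otherwise. Set $\mu_\tau=\frac1T\sum_t\tau_t$ and
$\sigma_\tau^2=\frac1T\sum_t\tau_t^2-\mu_\tau^2$. The \emph{current gradient} is
$h_t=\nabla f(x_t)$ and the \emph{bias} is $b_t=h_{t-\tau_t}-h_t$. Thus
\begin{equation}\label{eq:split}
g_t=h_t+b_t+\xi_t .
\end{equation}

\section{Delay as a Bias in the General Convex Case}\label{sec:convex}

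Algorithm~\ref{alg:anytime} covers Algorithms~1 and~2 of \citet{aviv} with their
weights $\alpha_t=t$. The first is the case in which $\A$ ignores its hints. We
write $A_t=t(t+1)/2$.

\begin{algorithm}[ht]
\caption{Anytime Online to Batch with Delays \citep{aviv}}\label{alg:anytime}
\begin{algorithmic}
\State \textbf{Input:} horizon $T$, learner $\A$ with initial point $w_1\in\K$; set $g_0=0$
\For{$t=1,\dots,T$}
\State give $\A$ the hint $t\,g_{t-1}$ and obtain its decision $w_t$
\State query $x_t=\frac1{A_t}\sum_{i=1}^t i\,w_i$ and receive $g_t$
\State give $\A$ the loss $t\ip{g_t}{\cdot}$
\EndFor
\State \textbf{return} $x_T$
\end{algorithmic}
\end{algorithm}

\subsection{General Learners}

We begin with an explicit form of Theorem~4 of \citet{aviv}.

\begin{theorem}\label{thm:general}
For every learner $\A$, Algorithm~\ref{alg:anytime} satisfies
\[
A_T\,\E[f(x_T)-f(w^*)]\le \E[\Reg_T]+2LD^2T\mu_\tau .
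\]
\end{theorem}

\begin{proof}
For $1\le s\le t$ we have $A_t(x_t-x_s)=\sum_{i=s+1}^t i\,(w_i-x_s)$, a vector of
norm at most $(t-s)tD$. Since $A_t\ge t^2/2$, smoothness gives
\begin{equation}\label{eq:bias}
t\|h_t-h_s\|\le 2LD\,(t-s),
\qquad\text{and hence}\qquad
\sum_t t\|b_t\|\le 2LDT\mu_\tau .
\end{equation}
The tangent $\ell_t(x)=f(x_t)+\ip{h_t}{x-x_t}$ is affine and lies below $f$. As
$A_tx_t=A_{t-1}x_{t-1}+tw_t$, with $x_0\in\K$ arbitrary,
\begin{equation}\label{eq:tangent}
A_tf(x_t)=A_{t-1}\ell_t(x_{t-1})+t\,\ell_t(w_t)
\le A_{t-1}f(x_{t-1})+tf(w^*)+t\ip{h_t}{w_t-w^*}.
\end{equation}
Sum over $t$ and substitute $h_t=g_t-b_t-\xi_t$. The $g_t$ contribute $\Reg_T$, the
biases contribute at most $D\sum_t t\|b_t\|$, and the noise terms have mean zero.
\end{proof}

\subsection{Adaptive Optimistic Learners}

For a sequence of vectors $v=(v_1,\dots,v_T)$, with the convention $v_0=0$, define
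\[
V(v)=\Big(\sum_t t^2\|v_t-v_{t-1}\|^2\Big)^{1/2}.
\]
The hypothesis of the main theorem of \citet{aviv} is that $\A$ is \emph{adaptive
and optimistic}. With the hints of Algorithm~\ref{alg:anytime}, this says that for
some constant $c$,
\begin{equation}\label{eq:regret}
\Reg_T\le cD\,V(g).
\end{equation}
Such learners are well known \citep{rakhlin,mohri}. For completeness,
Appendix~\ref{app:step} gives one with $c=2$ whose only parameter is $D$.

\begin{theorem}[Main theorem]\label{thm:main}
If $\A$ satisfies \eqref{eq:regret}, then Algorithm~\ref{alg:anytime} satisfies
\[
\E[f(x_T)-f(w^*)]\le
\frac{4cLD^2}{T^{3/2}}+\frac{(4+12c)LD^2\mu_\tau}{T}+\frac{6c\,\sigma D}{\sqrt T}
+\frac{2cD\|\nabla f(w_1)\|}{T^2}.
\]
\end{theorem}

This gives the rate \eqref{eq:original}, without its dependence on $\sigma_\tau$.
The last term is of lower order and is discussed in Remark~\ref{rem:first}.

\begin{proof}
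The map $V$ is the Euclidean norm of a linear image of $v$, so \eqref{eq:split}
gives
\[
V(g)\le V(h)+V(b)+V(\xi).
\]
The triangle inequality and $t+1\le2t$ also give
$V(v)\le3\big(\sum_t t^2\|v_t\|^2\big)^{1/2}$ for every $v$. Using \eqref{eq:bias}
with $s=t-1$ for $h$, its second part for $b$, and Jensen's inequality for $\xi$,
we get
\[
V(h)\le\|h_1\|+2LD\sqrt T,\qquad
V(b)\le3\sum_t t\|b_t\|\le6LDT\mu_\tau,\qquad
\E V(\xi)\le3\sigma T^{3/2}.
\]
Insert these in \eqref{eq:regret}, apply Theorem~\ref{thm:general}, and divide by
$A_T\ge T^2/2$.
\end{proof}

An additive constant $c_0$ in \eqref{eq:regret} would only add $c_0/A_T$ to the
bound.

\begin{remark}[The first round]\label{rem:first}
For a fixed problem the last term of Theorem~\ref{thm:main} is $o(T^{-3/2})$. If
$\nabla f(w^*)=0$, it is below the first term for every $T$. It is not displayed in
\eqref{eq:original}, but a bound with absolute constants needs it. Take
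$\K=[0,D]$, $f(x)=Gx$, $w_1=D$ and $\sigma=0$. Then $f$ is $L$-smooth for every
$L>0$, while $f(x_T)-f(w^*)\ge GD/A_T$ for every learner.
\end{remark}

\begin{remark}[Acceleration]\label{rem:acc}
Since the bias has been split off, the delay-free argument of \citet{joulani} can
be applied to $V(h)$. Suppose $f$ is convex and $L$-smooth on all of $\R^d$. Then
$f(x_{t-1})-\ell_t(x_{t-1})\ge\|h_t-h_{t-1}\|^2/(2L)$
\citep[Theorem~2.1.5]{nesterov}. Put $W^2=\sum_{t\ge2}t^2\|h_t-h_{t-1}\|^2$. As
$A_{t-1}\ge t^2/4$ for $t\ge2$, keeping this gap in \eqref{eq:tangent} subtracts
$\E W^2/(8L)$ from the bound of Theorem~\ref{thm:general}. Now
$V(h)\le\|h_1\|+W$ and $cDW-W^2/(8L)\le2c^2LD^2$. So the first term of
Theorem~\ref{thm:main} may be replaced by $4c^2LD^2/T^2$.
\end{remark}

\section{Delay as a Bias for Strongly Convex Objectives}\label{sec:sc}

Suppose now that $f$ is also $H$-strongly convex, that is,
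\[
f(y)\ge f(x)+\ip{\nabla f(x)}{y-x}+\tfrac H2\|y-x\|^2\qquad\text{for all }x,y\in\K .
\]
Algorithm~\ref{alg:sc} is Algorithm~4 of \citet{aviv} with their weights
$\alpha_t=t^2$. Our $\lambda_t$ is their $1/(2\eta_t)$.

\begin{algorithm}[ht]
\caption{Strongly Convex Optimistic Descent with Delays \citep{aviv}}\label{alg:sc}
\begin{algorithmic}
\State \textbf{Input:} horizon $T$, parameter $H$, $y_0\in\K$, first hint $g_0$ (a stochastic gradient at $y_0$, or $0$)
\For{$t=1,\dots,T$}
\State set $\lambda_t=\frac H{16}\sum_{i=1}^t i^2$
\State query $x_t=\argmin_{x\in\K}\ t^2\ip{g_{t-1}}{x}+\lambda_t\|x-y_{t-1}\|^2$ and receive $g_t$
\State set $y_t=\argmin_{y\in\K}\ t^2\ip{g_t}{y}+\lambda_t\|y-y_{t-1}\|^2$
\EndFor
\State \textbf{return} $\bar x_T=\sum_t t^2x_t\big/\sum_t t^2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:sc}
If $f$ is $H$-strongly convex, then Algorithm~\ref{alg:sc} satisfies, with an
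absolute implied constant,
\begin{multline*}
\E[f(\bar x_T)-f(w^*)]\\
=O\left(\frac{\sigma^2}{HT}+\frac{G^2+\sigma^2}{HT^2}
+\frac{L(G^2+\sigma^2)(\sigma_\tau^2+\mu_\tau^2)}{H^2T^2}
+\frac{L^2\min\{G,LD\}^2}{H^3T^3}\right).
\end{multline*}
\end{theorem}

Theorem~9 of \citet{aviv} has $L^2/H^3$ in the third term, where we have $L/H^2$.
Their Theorem~8 is the case without delays. Their proofs also produce a term
$GDL^3/(H^3T^3)$, which their statements omit as being of lower order. Our last
term never exceeds it, and is below our second term once $T\ge(L/H)^2$.

\begin{proof}[Proof sketch]
The original proof expands $f$ at $x_t$. This leaves a cross term
$\ip{b_t}{x_t-w^*}$, whose absorption costs $(L^2/H)\|x_t-z_t\|^2$, where
$z_t=x_{t-\tau_t}$. We expand at $z_t$ instead. Subtracting the strong convexity
lower bound on $f(w^*)$ from the smoothness upper bound on $f(x_t)$ gives
\begin{equation}\label{eq:stale}
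f(x_t)-f(w^*)\le\ip{\nabla f(z_t)}{x_t-w^*}+\tfrac L2\|x_t-z_t\|^2-\tfrac H2\|z_t-w^*\|^2 .
\end{equation}
There is no cross term, and staleness costs only $\frac L2\|x_t-z_t\|^2$. The hint
errors are again handled by the splitting \eqref{eq:split}. The complete proof is
in Appendix~\ref{app:sc}.
\end{proof}

\section{Discussion}

In the convex case the delays matter only through $\sum_t t\|b_t\|$, so the same
proof covers any other bias for which this sum is small. Section~\ref{sec:convex}
also needs no Euclidean geometry. Theorems~\ref{thm:general} and~\ref{thm:main}
hold for any norm on $\R^d$ if gradients are measured in the dual norm. We do not
know whether the accelerated delay dependence of \citet{attia} can be reached by a
method that neither observes the delays nor knows $L$ and $\sigma$.

\appendix

\section{The Optimistic Step}\label{app:step}

The following inequality is standard \citep{chiang,rakhlin}.

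\begin{lemma}\label{lem:step}
Let $\lambda\ge0$, $y\in\K$ and $m,p\in\R^d$. Let $x$ minimize
$\ip{m}{\cdot}+\lambda\|\cdot-y\|^2$ over $\K$, and let $y^+$ minimize
$\ip{p}{\cdot}+\lambda\|\cdot-y\|^2$ over $\K$. Then for every $u\in\K$,
\[
\ip{p}{x-u}\le\lambda\big(\|y-u\|^2-\|y^+-u\|^2-\|x-y^+\|^2-\|x-y\|^2\big)
+\|p-m\|\,\|x-y^+\|.
\]
\end{lemma}

\begin{proof}
If $q$ is either objective and $z$ is its minimizer, first order optimality gives
$q(z)+\lambda\|v-z\|^2\le q(v)$ for all $v\in\K$. Hence
\begin{align*}
\ip{m}{x-y^+}&\le\lambda\big(\|y^+-y\|^2-\|x-y\|^2-\|x-y^+\|^2\big),\\
\ip{p}{y^+-u}&\le\lambda\big(\|y-u\|^2-\|y^+-y\|^2-\|y^+-u\|^2\big).
\end{align*}
Add these to $\ip{p-m}{x-y^+}\le\|p-m\|\,\|x-y^+\|$.
\end{proof}

\paragraph{A learner satisfying \eqref{eq:regret}.}
We use a scale-free tuning in the spirit of \citet{orabona}. Let
$V_t^2=\sum_{i=1}^t i^2\|g_i-g_{i-1}\|^2$, with $V_0=0$, and let $y_0=w_1$. In
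round $t$, let $(w_t,y_t)$ be the pair $(x,y^+)$ of Lemma~\ref{lem:step} for
\[
y=y_{t-1},\qquad m=t\,g_{t-1},\qquad p=t\,g_t,\qquad \lambda=V_{t-1}/D .
\]
Ties are broken by taking the minimizer closest to $y_{t-1}$, which returns the
prescribed $w_1$ in the first round. Put $r=\|w_t-y_t\|\le D$. Since
$\|p-m\|^2=(V_t-V_{t-1})(V_t+V_{t-1})$, the AM--GM inequality gives
\[
\|p-m\|\,r-\lambda r^2
\le\frac D2(V_t-V_{t-1})+\frac{V_t+V_{t-1}}{2D}\,r^2-\frac{V_{t-1}}D\,r^2
\le D(V_t-V_{t-1}).
\]
These terms sum to $DV_T$. Because $V_t$ is nondecreasing, the terms
$\frac{V_{t-1}}{D}\big(\|y_{t-1}-w^*\|^2-\|y_t-w^*\|^2\big)$ also sum to at most
$DV_T$. Thus $\Reg_T\le2DV(g)$.

\section{Proof of Theorem~\ref{thm:sc}}\label{app:sc}

\begin{proof}
Write $\Gamma=G+\sigma$, $\kappa=L/H$, $z_t=x_{t-\tau_t}$ and
$\rms{v}=(\E\|v\|^2)^{1/2}$. Then $\rms{g_t}\le\Gamma$ for all $t\ge0$. Strong
convexity gives $H\|x-y\|^2\le\ip{\nabla f(x)-\nabla f(y)}{x-y}$. So $\K$ has
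diameter at most $2G/H$, and $\kappa\ge1$ unless $\K$ is a single point, in which
case there is nothing to prove. Note also that $\lambda_t\ge Ht^3/48$.

\paragraph{Bounding the movement.}
The points $x_t$ and $y_t$ are projected gradient steps from $y_{t-1}$ with step
size $t^2/(2\lambda_t)\le24/(Ht)$. Fix $1\le s\le t$ and put
$\rho=\rms{x_s-y_{t-1}}$. The path $x_s,y_{s-1},\dots,y_{t-1}$ has $t-s+1$ edges.
Projections are nonexpansive, so each edge has rms length at most $24\Gamma/(Hs)$.
We bound $s\rho$ using this path and $(t-s)\rho$ using the diameter. Adding the two
bounds gives $t\rho\le R(t-s+1)$, where $R=26\Gamma/H$. Consequently,
\begin{equation}\label{eq:move}
t\,\rms{z_t-y_{t-1}}\le R(\tau_t+1),\qquad t\,\rms{z_t-x_t}\le3R\tau_t .
\end{equation}
The second bound is trivial if $\tau_t=0$. Otherwise it follows by passing through
$y_{t-1}$, since $\tau_t+2\le3\tau_t$.

\paragraph{Bounding the excess loss.}
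Apply Lemma~\ref{lem:step} in round $t$ with $u=w^*$, and use
\[
t^2\|g_t-g_{t-1}\|\,\|x_t-y_t\|\le\frac{24t}H\|g_t-g_{t-1}\|^2+\frac{\lambda_t}2\|x_t-y_t\|^2 .
\]
For $t\ge2$, the negative terms left over from rounds $t-1$ and $t$ combine through
\[
\frac{\lambda_{t-1}}2\|x_{t-1}-y_{t-1}\|^2+\lambda_t\|x_t-y_{t-1}\|^2
\ge\frac{\lambda_{t-1}}4\|x_t-x_{t-1}\|^2
\ge\frac{\lambda_{t-1}}{4L^2}\|h_t-h_{t-1}\|^2 .
\]
Since $\lambda_t-\lambda_{t-1}=Ht^2/16$ and $\lambda_0=0$, summing over $t$ yields
\begin{gather*}
\sum_t t^2\ip{g_t}{x_t-w^*}\le\frac H{16}\sum_t t^2\|y_{t-1}-w^*\|^2+Q,\\
Q:=\frac{24}H\sum_t t\|g_t-g_{t-1}\|^2-\sum_{t\ge2}\frac{\lambda_{t-1}}{4L^2}\|h_t-h_{t-1}\|^2 .
\end{gather*}
Combine this with \eqref{eq:stale}, using $\E\ip{\xi_t}{x_t-w^*}=0$ and
$\|y_{t-1}-w^*\|^2\le2\|y_{t-1}-z_t\|^2+2\|z_t-w^*\|^2$. The terms
$\|z_t-w^*\|^2$ get a negative coefficient and can be dropped. This leaves
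\begin{equation}\label{eq:master}
\sum_t t^2\,\E[f(x_t)-f(w^*)]
\le\sum_t t^2\Big(\frac L2\rms{z_t-x_t}^2+\frac H8\rms{z_t-y_{t-1}}^2\Big)+\E Q .
\end{equation}
By \eqref{eq:move}, the sum on the right is
$O\big(\frac{\Gamma^2}H(T+\kappa\sum_t\tau_t^2)\big)$.

\paragraph{Bounding $Q$.}
The term $t=1$ has expectation at most $96\Gamma^2/H$. For the other terms,
\eqref{eq:split} gives
\[
\sum_{t\ge2}t\|g_t-g_{t-1}\|^2\le2\sum_{t\ge2}t\|h_t-h_{t-1}\|^2+12\sum_t t\|b_t+\xi_t\|^2 .
\]
Since $\|b_t\|^2\le2GL\|z_t-x_t\|$, \eqref{eq:move} shows that
$t\,\E\|b_t+\xi_t\|^2\le12GLR\tau_t+2t\sigma^2$.

The total coefficient of $\|h_t-h_{t-1}\|^2$ is now $48t/H-\lambda_{t-1}/(4L^2)$. As
$\lambda_{t-1}\ge Ht^3/384$ for $t\ge2$, it is negative for $t\ge300\kappa$. In the
earlier rounds we use $\|h_t-h_{t-1}\|\le\min\{2G,LD\}$. Altogether,
\[
\E Q\le O\left(\frac{\Gamma^2+\kappa\Gamma^2\sum_t\tau_t+\sigma^2T^2
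+\kappa^2\min\{G,LD\}^2}{H}\right).
\]

\paragraph{Final bound.}
Insert this in \eqref{eq:master}, and note that
$\sum_t\tau_t\le\sum_t\tau_t^2=T(\sigma_\tau^2+\mu_\tau^2)$ and
$\Gamma^2\le2(G^2+\sigma^2)$. Dividing by $\sum_t t^2\ge T^3/3$ and using the
convexity of $f$ gives the theorem.
\end{proof}

\end{document}
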